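# Problem Dependent Bounds on the Price of Identifying Bandit Structure in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm for Markov decision processes (MDPs) can attain the bandit regret $\tilde O(\sqrt{SAT})$ on a contextual bandit without being told that it faces one. Zanette and Brunskill (2018), who proved this, asked whether algorithms for partially observable MDPs (POMDPs) can do the same. We show that they cannot without giving up their own optimal rate, already for two-step revealing POMDPs, and we determine the price bandit by bandit. Guaranteeing average regret $\epsilon$ per episode on these POMDPs costs
$$\frac{\Delta_{\max}}{\epsilon\,(\epsilon+\Delta_{\min})}$$
on a multi-armed bandit whose second best and worst arms have gaps $\Delta_{\min}$ and $\Delta_{\max}$. The lower and upper bounds match up to logarithms and factors polynomial in the problem size. In particular, every algorithm with the optimal POMDP rate $T^{2/3}$ also suffers $T^{2/3}$ on a fixed three-armed bandit, and the best POMDP rate compatible with $\sqrt T$ on bandits is $T^{3/4}$.

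## 1 Introduction

Whoever deploys reinforcement learning (RL) must first decide what kind of process the agent will face. A recommender system may look like a bandit, yet its users may have moods that are never observed and that react to past recommendations. The cautious choice is the most general model, and one would like this caution to be cheap when the world turns out to be simple.

Between bandits and MDPs it is cheap. Zanette and Brunskill (2018) showed that an MDP algorithm run on a contextual bandit has regret $\tilde O(\sqrt{SAT})$, plus lower order terms that depend on the horizon and on the smallest context probability $\mu_{\min}$. Later work removed $\mu_{\min}$ and made the MDP guarantee minimax optimal (Zanette and Brunskill, 2019; Zhou et al., 2023). The 2018 paper also asks whether a POMDP algorithm can likewise inherit the best performance of whichever simpler setting it is placed in.

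General POMDPs need exponentially many samples (Krishnamurthy et al., 2016), so we study the question on the standard learnable class of revealing POMDPs (Liu et al., 2022). In the multi-step case their minimax regret grows as $T^{2/3}$ (Chen et al., 2023b). That rate describes the worst environment in the class. It does not say what must be paid on a given bandit, or what can be saved by weakening the worst case guarantee. We answer both questions.

The answer differs from the usual bandit bounds in two ways. A very bad arm raises the regret, because it may be the only action that exposes the hidden state. A tie between the two best arms also raises it, because a hidden state can then reward a long action sequence that costs nothing to play.

The key ingredient of the lower bound is a *decoy* state. It lets the posterior probability of a profitable hidden state grow geometrically along one rare sequence of contexts, while the contexts remain exactly i.i.d. The upper bound shows that nothing worse can happen. We first describe the setting and the algorithm, then state and prove the results, and finally discuss related work.

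## 2 Notation and Setup

A POMDP has $Z\ge2$ hidden states, $A\ge2$ actions and horizon $H$. An observation $o=(s,y)$ consists of a context $s\in[S]$ and a bit $y$. An episode starts from a random hidden state $z_0$ with $o_0\sim\mathbb O_0(\cdot\mid z_0)$. At step $t\in[H]$ the agent chooses $a_t$, and then
$$z_t\sim\mathbb T_t(\cdot\mid z_{t-1},a_t),\qquad o_t=(s_t,y_t)\sim\mathbb O_t(\cdot\mid z_t).$$
The reward is $y_t$. A policy may be randomized and may depend on the history $\tau_{t-1}=(o_0,a_1,\dots,a_{t-1},o_{t-1})$. Its value is $V^\pi=\mathbb E^\pi\sum_{t=1}^Hy_t$, and $V^*=\max_\pi V^\pi$. Over $K$ episodes, that is $T=KH$ steps, the regret of an algorithm on $M$ is
$$R(M)=\mathbb E\sum_{k=1}^K\big(V^*-V^{\pi_k}\big).$$

For $0\le t\le H-m+1$ define the matrix
$$\mathbb M_t[(\mathbf a,\mathbf o),z]=\Pr(o_{t:t+m-1}=\mathbf o\mid z_t=z,\ a_{t+1:t+m-1}=\mathbf a).$$
Following Liu et al. (2022), a POMDP is *$m$-step $\alpha$-revealing*, for $\alpha\in(0,1]$, if $\|\mathbb M_tw\|_2\ge\alpha\|w\|_2$ for all such $t$ and all $w\in\mathbb R^Z$. We call this class $\mathcal P_m(Z,\alpha)$.

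We write $\Gamma$ for a factor polynomial in $Z,S,A^m,H,1/\alpha$ and $\log K$, which may change from line to line. We set $\delta=1/T$ and $\iota=\ln(2AK/\delta)$. The point mass at $x$ is $\mathbf e_x$, and $d_{\rm H}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

We use one published result about POMDPs. It follows from Theorem 7 of Liu et al. (2022) by taking the uniform mixture of the computed policies.

**Fact 1.** On any $M\in\mathcal P_m(Z,\alpha)$ and for any $n\le K$, the algorithm OMLE plays at most $n$ episodes and returns $\hat\pi$ such that $V^*-V^{\hat\pi}\le\Gamma/\sqrt n$ with probability at least $1-\delta$.

## 3 Mapping Bandits to POMDPs

The environment is an *MDP* if, given the past, $s_t\sim P(\cdot\mid s_{t-1},a_t)$ and independently $y_t\sim\mathrm{Ber}(r(s_{t-1},a_t))$, with $y_0=0$. It is a *contextual bandit* if in addition every context is drawn from one distribution $\mu$. It is a *multi-armed bandit* if moreover $r(s,a)=r_a$. In that case $o_t$ has law $q_{a_t}=\mu\otimes\mathrm{Ber}(r_{a_t})$ whatever the history. Two hidden states, which store $y_t$, suffice to represent a multi-armed bandit.

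In the analysis we order the arms of a multi-armed bandit $\nu$ so that $r_1\ge\dots\ge r_A$, and define
$$\Delta_{\min}=r_1-r_2,\qquad\Delta_{\max}=r_1-r_A,\qquad\Phi_\epsilon(\nu)=\frac{\Delta_{\max}}{\epsilon(\epsilon+\Delta_{\min})}.$$
Thus $\Delta_{\min}=0$ when the best arm is tied. We call $\nu$ *plain* if $\mu$ is uniform on three contexts and all means lie in $[1/4,3/4]$.

## 4 AUDIT for Revealing POMDPs

The algorithm wraps a base algorithm $\mathcal B$ designed for a simpler setting. It first obtains a nearly optimal backup policy $\hat\pi$, and then follows $\mathcal B$ for as long as $\mathcal B$ keeps up with the backup. The main saving comes from Phase 2, which certifies a constant policy with fewer episodes than OMLE needs.

Given an arm $\hat a$, an *audit episode* draws $t$ uniformly from $[H]$, plays $\hat a$ before step $t$, and plays uniformly at random from step $t$ on. Let $\Lambda_M$ be the joint law of $t$ and the trajectory in $M$.

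**Algorithm 1: AUDIT.** The inputs are a tolerance $\epsilon\in(0,1]$, a base algorithm $\mathcal B$ and a slack $U\ge0$. The algorithm halts when $K$ episodes have been played.

1. **Look for a leader.** For $\gamma=\frac12,\frac14,\dots$ while $\gamma\ge\epsilon/2$, play each arm throughout $\lceil2\iota/\gamma^2\rceil$ new episodes and average the first rewards $y_1$. If some arm $\hat a$ leads all others by at least $2\gamma$, keep this $\gamma$ and go to Phase 2. If this never happens, go to Phase 3.
2. **Audit.** Play $n=\lceil1/(\epsilon\gamma)\rceil$ audit episodes. Let $\hat M$ maximize their likelihood among all POMDPs with $Z$ hidden states. *Accept* if some multi-armed bandit $\nu'$, in which $\hat a$ beats every other arm by at least $\gamma$, satisfies $d_{\rm H}^2(\Lambda_{\hat M},\Lambda_{\nu'})\le\beta/n$. Here $\beta\le\Gamma$ is given in Lemma 5. On acceptance let $\hat\pi$ always play $\hat a$, and skip Phase 3.
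3. **Learn a backup.** Obtain $\hat\pi$ from OMLE with $\lceil\epsilon^{-2}\rceil$ episodes.
4. **Evaluate.** Play $\hat\pi$ for $\lceil\epsilon^{-2}\rceil$ episodes. Let $\underline V$ be the mean return minus $H\epsilon\sqrt\iota$.
5. **Monitor.** Start $\mathcal B$ and record its returns $Y_1,Y_2,\dots$. If ever $\sum_{i\le j}(\underline V-Y_i)>U$, play $\hat\pi$ from then on.

We say that $\mathcal B$ is *$U$-safe* on $M$ if, when it is run alone, $\max_{j\le K}\sum_{i\le j}(V^*-Y_i)\le U$ with probability at least $1-\delta$. By the maximal Azuma–Hoeffding inequality, a high probability regret bound $\Gamma\sqrt K$ gives safety with $U=\Gamma\sqrt K$. We use two such base algorithms.

- UCB, on multi-armed bandits. Its regret is $\tilde O(\sqrt{AT})$, and $O(\log T)$ on each fixed bandit (Lattimore and Szepesvári, 2020, Chapter 7).
- EULER, on MDPs. Its regret is $\tilde O(\sqrt{HSAT})$, and $\tilde O(\sqrt{SAT})$ on contextual bandits, up to an additive $\tilde O(\mathrm{poly}(S,A,H))$ (Zanette and Brunskill, 2019, Theorem 1).

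## 5 Theoretical Results

The lower bound holds on every plain bandit, even for an algorithm that is told its means.

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Let $S=3$, $K^{-1/2}\le\epsilon\le10^{-5}$ and $H\ge2\log_2K$. If an algorithm has $R(M)\le\epsilon K$ for all $M\in\mathcal P_2(18,1/6)$, then on every plain bandit $\nu$,
$$R(\nu)\ge\frac{c_0}{\log K}\,\Phi_\epsilon(\nu).$$

One algorithm, told nothing about the means, pays this price on all bandits at once.

**Theorem 2.** Let $K^{-1/3}\le\epsilon\le1$. AUDIT satisfies the following.

1. On every $M\in\mathcal P_m(Z,\alpha)$, $R(M)\le\Gamma\epsilon K+U$.
2. On every $M$ on which $\mathcal B$ is $U$-safe, $R(M)\le R_{\mathcal B}(M)+O(AH\iota/\epsilon^2)$.
3. On every multi-armed bandit $\nu$ on which $\mathcal B$ is $U$-safe, $R(\nu)\le R_{\mathcal B}(\nu)+O(AH\iota\,\Phi_\epsilon(\nu)+1)$.

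Here $R_{\mathcal B}$ is the regret of $\mathcal B$ run alone. In the setting of Theorem 1 with $A$ fixed and $H=\Theta(\log K)$, the factor $\Gamma$ is polylogarithmic, so the two prices agree up to logarithms.

Call $(b,p)$ *attainable* if, for all problem sizes, some algorithm has regret at most $\Gamma K^b$ on all contextual bandits and at most $\Gamma K^p$ on $\mathcal P_2(Z,\alpha)$.

**Corollary 1.** A pair $(b,p)\in[1/2,1]^2$ is attainable if and only if $p\ge2/3$ and $b+2p\ge2$.

*Proof.* Sufficiency is Theorem 2 with EULER and $\epsilon=K^{p-1}$. For necessity we may assume $p<1$. Take $H=\lceil2\log_2K\rceil$ and the plain bandit with means $(3/4,3/4,1/4)$. For large $K$, Theorem 1 with $\epsilon=\Gamma K^{p-1}$ gives regret at least $K^{2-2p}/\mathrm{polylog}\,K$. This bandit lies in both classes (Lemma 2), so $\min\{b,p\}\ge2-2p$. ∎

This settles how far the 2018 guarantee extends to these POMDPs. With EULER and $\epsilon^2=\min\{1,AH/\sqrt T\}$, AUDIT keeps the dominant terms $\tilde O(\sqrt{SAT})$ on contextual bandits and $\tilde O(\sqrt{HSAT})$ on MDPs, and has regret $\Gamma T^{3/4}$ on revealing POMDPs. The exponent $3/4$ cannot be lowered. Rare contexts are not the cause, since a plain bandit has $\mu_{\min}=1/3$.

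For a fixed plain bandit the theorems give the following optimal rates.

| Bandit | POMDP guarantee $K^p$, $2/3\le p<1$ | At $p=2/3$ |
|---|---|---|
| Unique best arm | $K^{1-p}$ | $K^{1/3}$ |
| Tied best arm and some worse arm | $K^{2-2p}$ | $K^{2/3}$ |

With two arms, $\Phi_\epsilon\le1/\epsilon$ whatever the gap. AUDIT with UCB and $\epsilon=K^{-1/3}$ therefore keeps both the dominant term $\tilde O(\sqrt T)$ on two-armed bandits and the rate $K^{2/3}$ on POMDPs. With three arms this is impossible.

## 6 Analysis of the Lower Bound

We hide a lock behind the bandit. A secret pattern of contexts appears with probability $\rho$. Given the pattern, the lock is armed with probability $\eta$, and a secret sequence of the two best arms then earns a bonus. The bonus covers the cost of this sequence if $\eta\gtrsim\Delta_{\min}$, and the algorithm cannot ignore it if $\rho\eta\gtrsim\epsilon$. The worst arm inspects the lock, but each inspection yields information of order only $\rho\eta^2\approx\epsilon(\epsilon+\Delta_{\min})$.

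The difficulty is to keep the information this small at every step. A lock armed with probability $\eta$ from the start would be detected after $1/\eta^2$ early inspections. The decoy prevents this.

### 6.1 Construction

Fix a plain bandit $\nu$ and let $L_0=\lceil\log_2K\rceil$. Choose a *probe* arm $c$ and a length $L$ as follows.

- *Long key:* if $A\ge3$ and $(L_0+1)\Delta_{\min}\le1/10$, let $c=A$ and $L=L_0$.
- *Short key:* otherwise let $c=2$ and $L=0$.

In the second case either $A=2$, or $\Delta_{\min}>1/(10(L_0+1))$ while $\Delta_{\max}\le1/2$. So in both cases
$$\frac{r_1-r_c}{L+1}\ge\frac{\Delta_{\max}}{5(L_0+1)}.\tag{1}$$

Set $\eta=\min\{4/5,\ \max\{8(L+1)\Delta_{\min},24\epsilon\}\}$. Let $\ell\ge0$ be the integer for which $\rho=3^{-\ell}$ satisfies
$$24\epsilon\le\rho\eta<72\epsilon.\tag{2}$$
Since $\ell\le\frac12\log_3K$ and $K\ge10^{10}$, we have $\ell+L+1\le H$.

There is one POMDP $M_{uv}$ for each *pattern* $u\in\{1,2,3\}^\ell$ and each *key* $v\in\{1,2\}^{L+1}$ with $v_{L+1}=2$. Its hidden state consists of the current observation, which is emitted, and a *mode*: background $\mathsf B$, decoy $\mathsf D$ or armed $\mathsf G$. This makes 18 states. Define
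$$p_t=\eta\,3^{\min\{t-\ell,0\}},\qquad d_t=p_t\mathbf 1\{t<\ell\},$$
$$\lambda_t^0=(1-d_t)\mathbf e_{\mathsf B}+d_t\mathbf e_{\mathsf D},\qquad\lambda_t^1=(1-p_t)\mathbf e_{\mathsf B}+p_t\mathbf e_{\mathsf G}.$$
Because $d_t\le4/15<1/3$, for each context $x$ there is a distribution $\mu_t^x$ such that
$$(1-d_{t-1})\mu_t^x+d_{t-1}\mathbf e_x=\mu.\tag{3}$$

The initial mode has law $\lambda_0^1$, independently of $s_0\sim\mu$, and $y_0=0$. Step $t$ follows one of three rules.

| Rule | Context $s_t$ from mode $\mathsf B,\mathsf D,\mathsf G$ | Next mode |
|---|---|---|
| I: $a_t=c$ | $\mu_t^1,\ \mathbf e_1,\ \mathbf e_2$ | A fresh draw from $\lambda_t^0$. |
| II: $a_t\ne c$, $t\le\ell$ | $\mu_t^{u_t},\ \mathbf e_{u_t},\ \mathbf e_{u_t}$ | If $s_t\ne u_t$, a fresh draw from $\lambda_t^0$. Otherwise unchanged, except that $\mathsf D$ becomes $\mathsf B$ at $t=\ell$. |
| III: $a_t\ne c$, $t>\ell$ | $\mu,\ \mu,\ \mu$ | $\mathsf G$ if the mode is $\mathsf G$, $t\le\ell+L$ and $a_t=v_{t-\ell}$. Otherwise $\mathsf B$. |

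The reward is an independent $\mathrm{Ber}(r_{a_t})$ draw, with one exception: arm 2, played from mode $\mathsf G$ at step $\ell+L+1$, pays 1.

### 6.2 What the Agent Observes

Call a history $\tau_t$ *live* if all of the following hold:

- $t\le\ell+L$ and arm $c$ has not been played;
- $s_i=u_i$ for $1\le i\le\min\{t,\ell\}$;
- $a_i=v_{i-\ell}$ for $\ell<i\le t$.

An *opening* is a play of arm 2 after a live history $\tau_{\ell+L}$.

**Lemma 1.** In $M_{uv}$, let $q'$ be the law of $o_t$ given $(\tau_{t-1},a_t)$. Then $q'=q_{a_t}$, unless $\tau_{t-1}$ is live and step $t$ is a play of $c$ or an opening. In these cases $\mathrm{KL}(q_{a_t}\|q')\le60p_{t-1}^2$. The mean reward is $r_{a_t}$, increased by $\eta(1-r_2)$ at an opening.

*Proof.* We show by induction that the mode given $\tau_t$ has law $\lambda_t^1$ if $\tau_t$ is live, and $\lambda_t^0$ otherwise. This is true at $t=0$.

Rule I produces a history that is not live and a mode with law $\lambda_t^0$.

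Under Rule II we have $p_{t-1}=d_{t-1}$, so (3) gives $s_t\sim\mu$ under both posteriors. If $s_t\ne u_t$, the history is not live and the mode is redrawn from $\lambda_t^0$. If $s_t=u_t$, Bayes' rule multiplies the probability of $\mathsf D$ or $\mathsf G$ by three, giving $p_t$. This yields $\lambda_t^0$ or $\lambda_t^1$ as required, including at $t=\ell$, where $\mathsf D$ is removed.

Under Rule III the mode becomes $\mathsf B$ unless the history stays live, and $\lambda_t^0=\mathbf e_{\mathsf B}$. If the history stays live, the observation is independent of the mode and the posterior remains $\lambda_t^1$. The exceptional reward does not affect the induction, because the mode after that step is always $\mathsf B$.

By (3), Rule I also gives $s_t\sim\mu$ under $\lambda_{t-1}^0$. This proves all claims except the divergence bound. For that we use $\mathrm{KL}(q\|q')\le\sum(q-q')^2/q'$.

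If $t\le\ell$, only the context law changes, to $\mu+p(\mathbf e_2-\mathbf e_1)$ with $p=p_{t-1}\le4/15$. The divergence is at most $3p^2+15p^2$.

If $t>\ell$, then $q'=(1-\eta)q_{a_t}+\eta q''$ for some distribution $q''$. Every atom of $q_{a_t}$ is at least $1/12$, so the divergence is at most
$$\frac{\eta^2}{1-\eta}\sum\frac{(q''-q_{a_t})^2}{q_{a_t}}\le5\eta^2\cdot12.\qquad∎$$

**Lemma 2.** Every $M_{uv}$ belongs to $\mathcal P_2(18,1/6)$, and so does a representation of $\nu$.

*Proof.* Keep only the rows of $\mathbb M_t$ with action $c$. They form a block diagonal matrix with one block for each $o_t$. Apply a block to $w=(w_{\mathsf B},w_{\mathsf D},w_{\mathsf G})$ and sum over $y_{t+1}$. The result is
$$f=w_{\mathsf B}\mu_{t+1}^1+w_{\mathsf D}\mathbf e_1+w_{\mathsf G}\mathbf e_2.$$
The third entry of $\mu_{t+1}^1$ is a largest entry. Hence $|w_{\mathsf B}|\le3|f_3|$, $|w_{\mathsf D}|\le|f_1|+|f_3|$ and $|w_{\mathsf G}|\le|f_2|+|f_3|$, which gives $\|w\|_2^2\le13\|f\|_2^2$. Summing over $y_{t+1}$ at most doubles the squared norm, so the smallest singular value is at least $1/\sqrt{26}>1/6$.

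If the initial mode is drawn from $\lambda_0^0$ instead, the induction in Lemma 1 gives posterior $\lambda_t^0$ after every history. The observable process is then exactly $\nu$. ∎

### 6.3 Regret on the Lock

Let $w_{uv}(\pi)$ be the probability that $\pi$ makes an opening. By Lemma 1 all observations preceding an opening have the bandit law. So $w_{uv}(\pi)$ is the same in $M_{uv}$ and in $\nu$, and it is at most $\rho$.

**Lemma 3.** In $M_{uv}$, every policy satisfies $V^*-V^\pi\ge3\epsilon\,(1-w_{uv}(\pi)/\rho)$.

*Proof.* Let $g=\eta(1-r_2)-\Delta_{\min}\,|\{i:v_i=2\}|$ be the bonus minus the cost of the key. We claim that $g\ge\eta/8$. If $\eta\ge8(L+1)\Delta_{\min}$, this follows from $1-r_2\ge1/4$. Otherwise $L=0$ and $\eta=4/5$, and
$$g\ge\tfrac45\left(\tfrac14+\Delta_{\min}\right)-\Delta_{\min}\ge\tfrac1{10}=\eta/8.$$

By Lemma 1, $V^\pi\le Hr_1+g\,w_{uv}(\pi)$. The policy that plays the key after seeing the pattern, and arm 1 at all other times, has value $Hr_1+g\rho$. Subtract and use (2). ∎

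### 6.4 Proof of Theorem 1

Let $n_c$ be the expected number of plays of arm $c$ on $\nu$, so that $R(\nu)\ge(r_1-r_c)n_c$. By (1) it suffices to show, for an absolute constant $c_1>0$, that
$$n_c\ge\frac{c_1}{(L+1)\,\epsilon(\epsilon+\Delta_{\min})}.\tag{4}$$
This is immediate if $n_c>K/4$, since $K\ge\epsilon^{-2}$. Assume $n_c\le K/4$.

Let $P_\nu$ and $P_{uv}$ be the laws of the whole interaction, including the algorithm's randomness. Write $\operatorname{avg}$ for the average over the $2^L/\rho$ pairs $(u,v)$, and set
$$W_{uv}=\frac1{\rho K}\sum_{k=1}^Kw_{uv}(\pi_k)\in[0,1].$$
Lemmas 2 and 3 and the hypothesis $R(M_{uv})\le\epsilon K$ give $\mathbb E_{uv}W_{uv}\ge2/3$.

An episode contains an opening for at most one pair $(u,v)$. With a long key this gives $\operatorname{avg}\mathbb E_\nu W_{uv}\le2^{-L}\le1/4$. With a short key every opening is a play of $c$, so $\operatorname{avg}\mathbb E_\nu W_{uv}\le n_c/K\le1/4$. In both cases the average total variation distance between $P_\nu$ and $P_{uv}$ is at least $5/12$.

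A fixed history $\tau_j$ is live for at most a fraction $3^{-\min\{j,\ell\}}$ of the pairs, and
$$3^{-\min\{j,\ell\}}p_j^2\le\rho\eta^2.\tag{5}$$
Therefore
$$\frac13\overset{(a)}\le\operatorname{avg}\mathrm{KL}(P_\nu\|P_{uv})\overset{(b)}\le60\rho\eta^2\big(n_c+K2^{-L}\mathbf 1\{\text{long key}\}\big)\overset{(c)}\le60\rho\eta^2(n_c+1).$$

- (a) is Pinsker's inequality followed by Jensen's, since $2(5/12)^2>1/3$.
- (b) is the chain rule with Lemma 1. Plays of $c$ are bounded by (5). With a long key, each episode also contains an opening for at most a fraction $\rho2^{-L}$ of the pairs.
- (c) uses $2^{L_0}\ge K$.

Since $\rho\eta^2\le72\epsilon<1/360$, we obtain $n_c\ge1/(360\rho\eta^2)$. Finally, (2) and the definition of $\eta$ give $\rho\eta^2\le72\epsilon\cdot24(L+1)(\epsilon+\Delta_{\min})$. This proves (4). ∎

## 7 Analysis of AUDIT

An audit of $n$ episodes locates the environment to Hellinger distance about $n^{-1/2}$. The next lemma shows that, near a bandit with margin $\gamma$, the loss of the leading arm is *quadratic* in this distance. This is why $1/(\epsilon\gamma)$ episodes suffice. The rest of the proof of Theorem 2 is in the appendix.

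**Lemma 4.** Let $M\in\mathcal P_m(Z,\alpha)$ and $\kappa=A^{m-1}\sqrt Z/\alpha$. Let $\nu$ be a multi-armed bandit in which $\hat a$ beats every other arm by at least $\gamma>0$. Then in $M$ the policy that always plays $\hat a$ satisfies
$$V^*-V^{\hat a}\le144A^4H^6\kappa^2\,\frac{d_{\rm H}^2(\Lambda_M,\Lambda_\nu)}{\gamma}.$$

The proof occupies the following three subsections.

### 7.1 Two Norms on Futures

A *future at step $t$* is a real function $F$ of $(o_t,a_{t+1},\dots,a_H,o_H)$. For $t<H$, fixing $o_t=o$ and $a_{t+1}=a$ gives a future $F[o,a]$ at step $t+1$. Define two norms, both equal to the $\ell_1$ norm at $t=H$, by
$$\|F\|_*=\sum_o\max_a\|F[o,a]\|_*,\qquad\|F\|_{\rm u}=\sum_o\frac1A\sum_a\|F[o,a]\|_{\rm u}.$$
The first is the largest total mass of $|F|$ under any policy. The second is its mass under uniform actions.

Let $\mathcal L_t$ be the span of the futures $F_z=\Pr_M(o_{t:H}\mid z_t=z,a_{t+1:H})$. By the Markov property, $F\in\mathcal L_t$ implies $F[o,a]\in\mathcal L_{t+1}$. Moreover,
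$$\|F\|_*\le\kappa\|F\|_{\rm u}\qquad\text{for }F\in\mathcal L_t.\tag{6}$$
Indeed, if $t\le H-m+1$ and $F=\sum_zw_zF_z$, then
$$\|F\|_*\le\|w\|_1\le\frac{\sqrt Z}{\alpha}\|\mathbb M_tw\|_1\le\kappa\|F\|_{\rm u},$$
where the last step sums out all but the first $m$ observations. For larger $t$, use $\|F\|_*\le A^{H-t}\|F\|_{\rm u}$.

### 7.2 From Uniform Actions to All Policies

Generate $\tau_{t-1}$ by always playing $\hat a$ in $M$. Expectations in the rest of this section refer to this history. Let $F_t^a\in\mathcal L_t$ be the conditional future of $M$ given $\tau_{t-1}$ and $a_t=a$. Let $N_t^a$ be the corresponding future of $\nu$, which does not depend on the history.

For joint laws of a pair $(X,Y)$, the triangle and data processing inequalities give
$$d_{\rm H}(P_XP_{Y|X},P_XQ_{Y|X})\le d_{\rm H}(P,Q)+d_{\rm H}(Q_X,P_X)\le2d_{\rm H}(P,Q).$$
Apply this to the audit episodes with index $t$, taking $X=\tau_{t-1}$. That index has probability $1/H$, action $a$ has probability $1/A$, and $\|P-Q\|_1^2\le4d_{\rm H}^2(P,Q)$. Hence
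$$\mathbb E\|F_t^a-N_t^a\|_{\rm u}^2\le\zeta^2,\qquad\text{where }\zeta^2=16AH\,d_{\rm H}^2(\Lambda_M,\Lambda_\nu).\tag{7}$$

We cannot apply (6) to (7) directly, because $N_t^a$ need not lie in $\mathcal L_t$. We pass through $\bar F_t^a=\mathbb EF_t^a\in\mathcal L_t$, which satisfies $\|\bar F_t^a-N_t^a\|_{\rm u}\le\zeta$ by Jensen's inequality.

Let $\mathrm{err}_t=\max_a\|\bar F_t^a-N_t^a\|_*$, so that $\mathrm{err}_H\le\zeta$. The bandit has no memory: $N_t^a[o,a']=q_a(o)N_{t+1}^{a'}$. For $t<H$ it follows that
$$\begin{aligned}\|(\bar F_t^a-N_t^a)[o,a']\|_*&\overset{(a)}\le\kappa\big\|\bar F_t^a[o,a']-q_a(o)\bar F_{t+1}^{a'}\big\|_{\rm u}+q_a(o)\,\mathrm{err}_{t+1}\\&\overset{(b)}\le\kappa\|(\bar F_t^a-N_t^a)[o,a']\|_{\rm u}+q_a(o)(\kappa\zeta+\mathrm{err}_{t+1}).\end{aligned}$$

- (a) adds and subtracts $q_a(o)\bar F_{t+1}^{a'}$ and applies (6) in $\mathcal L_{t+1}$.
- (b) adds and subtracts $q_a(o)N_{t+1}^{a'}$.

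Maximizing over $a'$ and summing over $o$ gives $\mathrm{err}_t\le(A+1)\kappa\zeta+\mathrm{err}_{t+1}$. The errors therefore add across steps, and $\mathrm{err}_t\le2AH\kappa\zeta$.

Now apply (6) to $F_t^a-\bar F_t^a$ and use Minkowski's inequality:
$$\big(\mathbb E\|F_t^a-N_t^a\|_*^2\big)^{1/2}\le2\kappa\zeta+\mathrm{err}_t\le3AH\kappa\zeta.$$
With $D_t=\max_a\|F_t^a-N_t^a\|_*$ we conclude that
$$\mathbb ED_t^2\le9A^3H^2\kappa^2\zeta^2.\tag{8}$$

### 7.3 The Loss of the Leading Arm

Let $Q_t(a)$ be the optimal expected return in $M$ from step $t$ on, given $\tau_{t-1}$ and $a_t=a$. In $\nu$ the same quantity is $r_a+(H-t)r_{\hat a}$. The two differ by at most $HD_t$, because this is true for each continuation policy. Hence
$$\max_aQ_t(a)-Q_t(\hat a)\le(2HD_t-\gamma)_+\le H^2D_t^2/\gamma.$$
The Bellman equation telescopes to $V^*-V^{\hat a}=\sum_t\mathbb E[\max_aQ_t(a)-Q_t(\hat a)]$. Substituting (8) and the definition of $\zeta$ proves Lemma 4. ∎

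## 8 Discussion, Related Work and Future Work

The closest work is Chen et al. (2023b), who proved the worst case $T^{2/3}$ lower bound. The idea of a lock that can be inspected only through a costly revealing action is theirs, and it builds on the combination lock of Krishnamurthy et al. (2016). When $\Delta_{\min}=0$ our pattern is empty, and our construction is a version of theirs with a bandit as the reference model. The pattern and the decoy extend the bound to every plain bandit and give its dependence on the gaps. Lemma 4 shows that this dependence is the right one.

Trade-offs between regret guarantees were studied by Lattimore (2015) for bandit arms, and by Marinov and Zimmert (2021) for nested policy classes. Hira et al. (2026) prove a super-logarithmic lower bound for rarely switching algorithms in Markovian bandits with unobserved states. Our bound is polynomial and places no restriction on switching.

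Several tools in the upper bound are borrowed. Running a simple algorithm until a test rejects it appears in Chatterji et al. (2020), and comparing returns with a promised regret bound appears in Abbasi-Yadkori et al. (2020). Inequality (6) is a form of the B-stability of Chen et al. (2023a). Discarding errors below the gap, as in Section 7.3, is the clipping idea of Simchowitz and Jamieson (2019).

Theorem 1 needs both a two-step window and a growing horizon. On one-step revealing POMDPs, regret $\Gamma\sqrt K$ is attainable on the whole class (Chen et al., 2023b, Theorem 8). For fixed $H$ there are finitely many deterministic policies, and treating them as arms gives regret of order $\sqrt K$.

Some questions remain open. We have not optimized the polynomial factors, and AUDIT, like OMLE, is not computationally efficient. For general contextual bandits and MDPs our results give the worst case trade-off, but not a formula for each instance.

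## 9 Conclusion

Bandit structure can be exploited at lower order cost inside an MDP, but not in general inside a multi-step revealing POMDP. There the cost of guarding against hidden state is $\Delta_{\max}/(\epsilon(\epsilon+\Delta_{\min}))$, up to factors polynomial in the problem size and in $\log K$. The bandit rate $\sqrt T$ can be kept only by raising the POMDP exponent from $2/3$ to $3/4$.

## Appendix A: Regret Bounds for AUDIT

### A.1 Failure Events and Their Probabilities

The following likelihood bound is standard; see for example Liu et al. (2022). We include a proof.

**Lemma 5.** Let $J=n(H+1)(Z+2S)$ and
$$\beta=8\big[1+(H+1)(Z^2A+2SZ)\ln(J+1)+\ln(1/\delta)\big].$$
If $M$ has a representation with $Z$ hidden states, then $d_{\rm H}^2(\Lambda_{\hat M},\Lambda_M)\le\beta/n$ with probability at least $1-\delta$.

*Proof.* Round every initial, transition and emission probability of a model $M'$ up to a multiple of $1/J$. The formula for $\Lambda_{M'}$ then defines a function $\bar\Lambda\ge\Lambda_{M'}$ of total mass at most
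$$[(1+Z/J)(1+2S/J)]^{H+1}\le e^{1/n}\le1+2/n.$$
There are at most $(J+1)^{(H+1)(Z^2A+2SZ)}$ such functions.

Fix one of them. By Markov's inequality applied to the square root of the likelihood ratio, its likelihood is at least that of $\Lambda_M$ with probability at most
$$\Big(\sum\sqrt{\bar\Lambda\Lambda_M}\Big)^n\le\Big(1+\tfrac1n-\tfrac12d_{\rm H}^2(\bar\Lambda,\Lambda_M)\Big)^n\le e^{1-nd_{\rm H}^2(\bar\Lambda,\Lambda_M)/2}.$$
The function obtained from $\hat M$ has at least the likelihood of $\Lambda_M$. By a union bound it satisfies $d_{\rm H}^2(\bar\Lambda,\Lambda_M)\le\beta/(4n)$ with probability at least $1-\delta$. Also
$$d_{\rm H}^2(\bar\Lambda,\Lambda_{\hat M})\le\|\bar\Lambda-\Lambda_{\hat M}\|_1\le2/n\le\beta/(4n).$$
The triangle inequality finishes the proof. ∎

Each phase uses fresh episodes. Whenever it applies, each of the following statements fails with probability at most $\delta$.

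- **(E1)** On a multi-armed bandit, every average in Phase 1 is within $\gamma/2$ of its mean. This is Hoeffding's inequality with a union bound over $A$ arms and at most $K$ rounds.
- **(E2)** The conclusion of Lemma 5 holds in Phase 2.
- **(E3)** On $\mathcal P_m(Z,\alpha)$, the conclusion of Fact 1 holds in Phase 3.
- **(E4)** $V^{\hat\pi}-2H\epsilon\sqrt\iota\le\underline V\le V^{\hat\pi}$. This is again Hoeffding's inequality.

The total regret never exceeds $T$, so these failures add $O(1)$ to its expectation. Phases 1–4 always last $O(A\iota/\epsilon^2)$ episodes.

### A.2 Regret on Revealing POMDPs (Theorem 2, Part 1)

Phases 1–4 cost $O(AH\iota/\epsilon^2)\le\Gamma\epsilon K$, because $\epsilon\ge K^{-1/3}$.

If Phase 2 accepts with witness $\nu'$, then (E2) gives $d_{\rm H}^2(\Lambda_M,\Lambda_{\nu'})\le4\beta/n\le4\beta\epsilon\gamma$. Lemma 4 then gives $V^*-V^{\hat\pi}\le\Gamma\epsilon$. If Phase 3 is run instead, (E3) gives the same bound. By (E4), also $V^*-\underline V\le\Gamma\epsilon$.

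Condition on Phases 1–4, and let $j^*$ be the number of episodes played by $\mathcal B$. By optional stopping their expected regret is
$$\mathbb E\sum_{i\le j^*}(V^*-Y_i)\le K(V^*-\underline V)+U+H,$$
since the monitored sum overshoots $U$ by at most $H$. Each later episode costs at most $\Gamma\epsilon$. ∎

### A.3 Regret Where the Base Algorithm Is Safe (Part 2)

Couple Phase 5 with a run of $\mathcal B$ alone for $K$ episodes. By (E4), $\underline V\le V^*$, so safety implies that the monitor fires with probability at most $2\delta$. Regret per episode is nonnegative, and hence Phase 5 contributes at most $R_{\mathcal B}(M)+2$. Phases 1–4 contribute $O(AH\iota/\epsilon^2)$. ∎

### A.4 Regret on Multi-Armed Bandits (Part 3)

Phase 5 is bounded as in A.3. Every episode costs at most $H\Delta_{\max}$. It therefore suffices to show that, under (E1) and (E2), Phases 1–4 contain
$$O\!\left(\frac{A\iota}{\epsilon(\epsilon+\Delta_{\min})}\right)\tag{9}$$
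episodes with nonzero regret.

By (E1), any round of Phase 1 with $3\gamma\le\Delta_{\min}$ finds a leader. So every round that is played has
$$\gamma\ge\max\{\epsilon/2,\Delta_{\min}/6\}\ge(\epsilon+\Delta_{\min})/8.$$
The round lengths grow geometrically, so Phase 1 is within (9).

Suppose a leader is found. Then $n=\lceil1/(\epsilon\gamma)\rceil$ is within (9) as well. By (E1), $\hat a$ beats every other arm by at least $\gamma$. By (E2), the true bandit is then a witness for acceptance. Phase 3 is skipped, and Phase 4 plays an optimal policy.

Suppose no leader is found. The last round has $\gamma<\epsilon$, so $\Delta_{\min}<3\epsilon$. All $O(A\iota/\epsilon^2)$ episodes of Phases 1–4 are then within (9). ∎
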